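# A direct proof of the characterization of quadratic growth for a control constrained semilinear elliptic problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the optimal control of a semilinear elliptic equation, with a quadratic cost and a polyhedric set of controls. Bonnans' theorem states that, at a stationary point, quadratic growth of the cost, coercivity of the Hessian on the critical cone, and its strict positivity on that cone are equivalent. We give a short direct proof, based on an exact formula for the increment of the cost and on the minimization of one weakly continuous function. In dimension $n\le 3$ we obtain the theorem as stated. For $n\ge4$ the original statement, in which the critical cone and polyhedricity are taken in $L^s(\Omega)$, $s>n/2$, is false. We prove it with both taken in $L^2(\Omega)$, assuming when $n\ge13$ that the adjoint state belongs to $L^{n/4}(\Omega)$. Examples show that these changes are needed.

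**Key-words:** Optimal control, semilinear elliptic equations, quadratic growth, critical cone, polyhedricity, two norms approach.

**AMS subject classifications** 49K20, 49K27, 35J61.

## 1 Introduction

This paper is devoted to the main result of Bonnans' report [3], the characterization of quadratic growth given in its theorems 2.3 and 2.4. All our references to [3] concern the 1996 report, which we have not compared with the journal version. We do not discuss its further results on sensitivity and on nonpolyhedric constraints.

The proofs known to us have two stages. First, the cost is shown to be twice differentiable by the implicit function theorem (see [3], or [7] for a recent account), and the remainder is estimated in the $L^2$ norm. Second, growth is proved by contradiction. One normalizes a sequence of controls that violates it, extracts a weak limit, and checks in turn that this limit is critical, that the Hessian is nonpositive there, and that it is nonzero. The last point uses the theory of Legendre forms [10] or a variant of it. Abstract versions of this argument are given in [4, 5, 6, 13].

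In section 2 we shorten both stages. Testing the state equation against the adjoint state gives an exact formula for the increment of the cost, as in [1]. The expansion with an $L^2$ remainder is read off from it, without differentiating the mapping from control to state. Next, the Hessian has the form $N\|h\|_2^2+W(h)$, with $W$ weakly continuous, and we replace $N\|h\|_2^2$ by the constant $N$. If $g$ denotes the gradient of the cost, the function
$$h\mapsto\max\{\langle g,h\rangle,\ N+W(h)\}$$
is weakly continuous and positive on the whole unit ball of the tangent cone, origin included. Its minimum is therefore positive, and quadratic growth follows. For $n\le3$ this proves [3, theorem 2.3] with no additional hypothesis.

For $n\ge4$ the same proof gives [3, theorem 2.4], with the critical cone and polyhedricity taken in $L^2(\Omega)$, as in [5], and with an integrability hypothesis on the adjoint state if $n\ge13$. In section 3 we show that the statement fails without these changes. We also prove those of its implications that hold as printed, and recover the whole printed statement for bound constraints when the adjoint state is in $L^{n/2}(\Omega)$.

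## 2 The optimal control problem

Let $\Omega\subset\mathbb R^n$ be a bounded open set with $C^2$ boundary, and let $\phi:\mathbb R\to\mathbb R$ be nondecreasing and $C^2$. Take $s=2$ if $n\le3$, and $n/2<s<\infty$ otherwise. We write $\|\cdot\|_\rho$ for the norm of $L^\rho=L^\rho(\Omega)$, $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2$, and $c$ for various positive constants. For $u\in L^s$, the *state equation*
$$-\Delta y+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,$$
is well known to have a unique solution $y_u\in W^{2,s}\cap W^{1,s}_0\subset C(\bar\Omega)$. Given $\tau\in L^2$, $N>0$ and a nonempty closed convex set $K\subset L^s$, the problem is
$$\operatorname{Min}\ F(u):=\tfrac12\|y_u-\tau\|_2^2+\tfrac N2\|u\|_2^2;\qquad u\in K.$$

We use two facts on linear equations [8, theorems 8.1 and 9.15, lemma 9.17]. The inverse $G$ of $-\Delta$ with Dirichlet conditions is bounded from $L^\rho$ to $W^{2,\rho}$, for $1<\rho<\infty$. If $0\le\kappa\in L^\infty$ and $f\in L^2$, the equation $-\Delta z+\kappa z=f$ has a unique solution $z\in H^2\cap H^1_0$, and $|z|\le G|f|$ by the maximum principle.

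Set $q:=\max(3,n/4)$ and define $r$ by $1/q+2/r=1$. Thus $q=r=3$ if $n\le12$, and $r=2n/(n-4)$ otherwise. By Sobolev's imbeddings, the above solution satisfies
$$\|z\|_\infty\le c\|f\|_s,\qquad \|z\|_r\le c\|f\|_2,\tag{2.1}$$
with $c$ independent of $\kappa$.

Fix $\bar u\in K$, with state $\bar y$, and let $A:=-\Delta+\phi'(\bar y)$, with Dirichlet conditions. The *linearized state* and the *adjoint state* are $z_v:=A^{-1}v$ and $p:=A^{-1}(\bar y-\tau)$. Set
$$g:=p+N\bar u,\qquad m:=1-p\,\phi''(\bar y),$$
$$W(v):=\int_\Omega m\,z_v^2,\qquad Q(v):=N\|v\|_2^2+W(v).$$
In the notation of [3], $g=F'(\bar u)$ and $Q(v)=F''(\bar u)(v,v)$. We will use the hypothesis
$$p\in L^q.\tag{H}$$
By (2.1), *it always holds if $n\le12$*. For larger $n$ it holds whenever $\tau\in L^{n/6}$.

Under (H) we have $m\in L^q$, so that $W$ is a bounded quadratic form on $L^2$, by Hölder's inequality and (2.1). It is also weakly continuous on bounded sets. Indeed, if $v_k\rightharpoonup v$ in $L^2$, then $z_{v_k}^2\to z_v^2$ in $L^1$ by Rellich's theorem. Being bounded in $L^{r/2}$, the dual of $L^q$, this sequence also converges weakly there.

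### 2.1 Expansion of the cost

**Lemma 2.1** *For $v\in L^s$, set $\delta:=y_{\bar u+v}-\bar y$ and $\beta:=2\int_0^1(1-t)\phi''(\bar y+t\delta)\,dt$. Then*
$$\|\delta\|_\infty\le c\|v\|_s,\qquad\|\delta\|_r\le c\|v\|_2,\tag{2.2}$$
$$F(\bar u+v)-F(\bar u)=\langle g,v\rangle+\tfrac N2\|v\|_2^2+\tfrac12\int_\Omega(1-p\beta)\,\delta^2.\tag{2.3}$$
*If (H) holds, then as $\|\delta\|_\infty\to0$, and in particular as $\|v\|_s\to0$,*
$$F(\bar u+v)-F(\bar u)=\langle g,v\rangle+\tfrac12Q(v)+o(\|v\|_2^2).\tag{2.4}$$

**Proof.** Subtracting the two state equations gives $-\Delta\delta+\kappa\delta=v$, with $\kappa:=\int_0^1\phi'(\bar y+t\delta)\,dt\ge0$. So (2.2) follows from (2.1). By Taylor's formula for $\phi$, the same equation reads $A\delta=v-\frac12\beta\delta^2$. As $A$ is symmetric,
$$\langle\bar y-\tau,\delta\rangle=\langle p,A\delta\rangle=\langle p,v\rangle-\tfrac12\int_\Omega p\beta\delta^2.$$
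Expanding the two squares in $F(\bar u+v)$, we obtain (2.3).

When $\|\delta\|_\infty\to0$, we have $\beta\to\phi''(\bar y)$ uniformly, and
$$\|\delta-z_v\|_r\le c\|\beta\delta^2\|_2\le c\|\delta\|_\infty\|v\|_2$$
by (2.1) and (2.2). Hence the integral in (2.3) differs from $W(v)$ by at most
$$\|p\|_q\,\|\beta-\phi''(\bar y)\|_\infty\,\|\delta\|_r^2+\|m\|_q\,\|\delta-z_v\|_r\,\|\delta+z_v\|_r=o(\|v\|_2^2).\qquad\blacksquare$$

### 2.2 Characterization of quadratic growth

From now on $\bar u$ is *stationary*, that is, $\langle g,u-\bar u\rangle\ge0$ for all $u\in K$. By (2.2) and (2.3), every local solution is stationary. Let $\mathcal R:=\mathbb R_+(K-\bar u)$ be the cone of feasible directions. For $\rho\in\{2,s\}$, the *tangent cone* $T_\rho$ is the closure of $\mathcal R$ in $L^\rho$, and the *critical cone* is $C_\rho:=T_\rho\cap g^\perp$.

**Definition 2.1** *The set $K$ is polyhedric in $L^\rho$ at $\bar u$ if $\mathcal R\cap g^\perp$ is dense in $C_\rho$ for the norm of $L^\rho$.*

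This notion is due to Mignot [12] and Haraux [9]. In [3] it is assumed for $\rho=s$, at every point of $K$ and for every normal direction.

**Definition 2.2** *The quadratic growth, second order sufficient, and positivity conditions are, respectively,*
$$\exists\,\alpha,\varepsilon>0:\quad F(u)\ge F(\bar u)+\alpha\|u-\bar u\|_2^2\quad\text{if }u\in K,\ \|u-\bar u\|_s\le\varepsilon;\tag{QG}$$
$$\exists\,\alpha>0:\quad Q(v)\ge\alpha\|v\|_2^2\quad\text{for all }v\in C_\rho;\tag{SC$_\rho$}$$
$$Q(v)>0\quad\text{for all }v\in C_\rho\setminus\{0\}.\tag{PC$_\rho$}$$

The growth condition of [3] has an additional term $o(\|u-\bar u\|_2^2)$, which is removed by decreasing $\alpha$ and $\varepsilon$.

**Theorem 2.1** *Let $\bar u$ be stationary and $K$ be polyhedric in $L^2$ at $\bar u$. If $n\ge13$, assume (H). Then* (QG), (SC$_2$) *and* (PC$_2$) *are equivalent.*

**Proof.** Assume (QG), and let $v\in\mathcal R\cap g^\perp$. Then $\bar u+tv\in K$ for small $t>0$, so (2.4) gives $Q(v)\ge2\alpha\|v\|_2^2$. By density this extends to $C_2$. This proves (SC$_2$), which obviously implies (PC$_2$).

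Assume (PC$_2$). The set $B:=\{h\in T_2;\ \|h\|_2\le1\}$ is bounded, closed and convex, hence weakly compact in $L^2$. The function
$$\Phi(h):=\max\{\langle g,h\rangle,\ N+W(h)\}$$
is weakly continuous on $B$. It is also positive there. Indeed, $\Phi(0)=N$. If $h\notin C_2$, then $\langle g,h\rangle>0$ by stationarity. If $h\in C_2\setminus\{0\}$, then $N+W(h)\ge Q(h)>0$. Therefore
$$\mu:=\min_B\Phi\in(0,N].$$

Let $u\in K\setminus\{\bar u\}$ and $v:=u-\bar u$. The inequality $\Phi(v/\|v\|_2)\ge\mu$ says that
$$Q(v)\ge\mu\|v\|_2^2\qquad\text{or}\qquad\langle g,v\rangle\ge\mu\|v\|_2.\tag{2.5}$$
Let $\|\delta\|_\infty$ be small. In the first case, (2.4) and $\langle g,v\rangle\ge0$ give
$$F(u)-F(\bar u)\ge\tfrac\mu4\|v\|_2^2.$$
In the second case, as $\left|\int_\Omega p\beta\delta^2\right|\le c\|\delta\|_\infty\|v\|_2$, formula (2.3) gives
$$F(u)-F(\bar u)\ge(\mu-c\|\delta\|_\infty)\|v\|_2+\tfrac N2\|v\|_2^2\ge\tfrac N2\|v\|_2^2.$$
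Since $\|\delta\|_\infty\le c\|v\|_s$, (QG) holds with $\alpha=\mu/4$. ∎

We close this section with some comments.

If $n\le3$, then $s=2$, and theorem 2.1 contains [3, theorem 2.3]. The proof that (PC$_2$) implies (QG) does not use polyhedricity. It also gives more than (QG): the growth inequality holds for every $u\in K$ whose *state* is uniformly close enough to $\bar y$. Growth in this strong sense was characterized in [2], for bound constraints and more general costs.

The first paragraph of the proof is the argument of [3]. Increment formulas such as (2.3) are classical, and this one is used in [1] to certify global minima. The alternative (2.5) expresses coercivity on an enlarged critical cone, a sufficient condition that goes back to Maurer and Zowe [11]. It is usually deduced from strict positivity through Legendre forms, see [4, section 3.3] and [13, lemma 4.7]. What we have not found in the literature is its direct derivation from $\Phi$. This step may be viewed as a Hilbert space form of the compactness argument behind Finsler's lemma. The constant $N$ does the work of relation (2.24) of [3], which serves there to exclude a zero weak limit.

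## 3 Higher dimensions: the choice of the critical cone

In this section $n\ge4$, so that $s>2$. Theorem 2.4 of [3] asserts that (QG), (SC$_s$) and (PC$_s$) are equivalent when $K$ is polyhedric in $L^s$. Its proof produces a weak limit in $L^2$, which lies in $C_2$ but need not lie in $C_s$. We now examine which parts of that statement are valid. Nothing below is needed for theorem 2.1.

### 3.1 Results for the cone in $L^s$

**Proposition 3.1** *If $K$ is polyhedric in $L^s$ at $\bar u$, then* (QG) $\Rightarrow$ (SC$_s$) $\Rightarrow$ (PC$_s$), *whether or not (H) holds.*

**Proof.** By (2.1), $Q$ is continuous on $L^s$. In the last paragraph of the proof of lemma 2.1, replace $q$, $r$ and $\|\cdot\|_2$ by $1$, $\infty$ and $\|\cdot\|_s$. This gives (2.4) with remainder $o(\|v\|_s^2)$, without (H). The first paragraph of the proof of theorem 2.1 then applies to $C_s$. ∎

With $\alpha=0$, the same argument gives $Q\ge0$ on $C_s$ at a local solution, which is [3, theorem 2.2]. We next consider the basic example of [3],
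$$K_{a,b}:=\{u\in L^s;\ a\le u\le b\ \text{a.e.}\},\qquad-\infty\le a<b\le+\infty.$$

**Proposition 3.2** *Let $K=K_{a,b}$ and let $\bar u$ be stationary. Then $K$ is polyhedric in $L^2$ at $\bar u$. If in addition $p\in L^{n/2}$, which holds when $n\le8$ or $\tau\in L^{n/4}$, then* (QG), (SC$_s$) *and* (PC$_s$) *are equivalent.*

**Proof.** Step 1. Stationarity means that, almost everywhere, $g\ge0$ where $\bar u<b$ and $g\le0$ where $\bar u>a$. It follows that $C_2$ is contained in
$$D:=\{v\in L^2;\ v\ge0\text{ where }\bar u=a,\ \ v\le0\text{ where }\bar u=b,\ \ gv=0\}.$$
Given $v\in D$, let $v_k$ be equal to $v$ where $|v|\le k$ and $a\le\bar u+v/k\le b$, and to $0$ elsewhere. Then $v_k\in\mathcal R\cap g^\perp$. By dominated convergence $v_k\to v$ in $L^2$, and also in $L^s$ if $v\in L^s$. This proves polyhedricity, as well as $C_2=D$ and $C_s=D\cap L^s$.

Step 2. Let $p\in L^{n/2}$, so that (H) holds. By theorem 2.1 and $C_s\subset C_2$, it suffices to show that (PC$_s$) implies (PC$_2$). Under (PC$_s$), we have $Q\ge0$ on $D$ by density. Let $v\in D$ satisfy $Q(v)=0$. Note that $mz_v\in L^2$, by Sobolev's imbeddings.

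For every measurable set $E$ and $|t|\le1$ we have $(1+t\mathbf 1_E)v\in D$. Differentiating $Q((1+t\mathbf 1_E)v)$ at $t=0$ shows that $v\,(Nv+A^{-1}(mz_v))=0$ a.e. Hence
$$N|v|\le G\big(|m|\,G|v|\big).$$
Suppose that $v\in L^\rho$ with $1<\rho<n/2$, and set $1/\rho^*:=1/\rho-2/n$. Then $G|v|\in L^{\rho^*}$, so $|m|\,G|v|\in L^\rho$, and so $v\in L^{\rho^*}$. Iterating, we get $v\in L^\rho$ for all $\rho<n/2$, and then for all finite $\rho$. Thus $v\in C_s$, and $v=0$ by (PC$_s$). ∎

We do not know whether this equivalence can fail for bound constraints when $p\notin L^{n/2}$.

### 3.2 Counterexamples

In both examples $\Omega$ is the unit ball and $\bar u=\bar y=0$. The first shows that, under polyhedricity in $L^s$, neither critical cone characterizes quadratic growth.

**Proposition 3.3** *Let $n\ge4$ and $n/2<s<\infty$. There exist smooth $\phi$ and $\tau$ for which (H) holds, and two bounded closed convex sets $K_0,K_1\subset L^s$, polyhedric in $L^s$ at every point and for every normal direction, such that $0$ is stationary for both and:*

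(i) *for $K_0$,* (SC$_s$) *holds, but $0$ is not a local solution;*

(ii) *for $K_1$,* (QG) *holds, but* (PC$_2$) *fails.*

**Proof.** Step 1: the cost. Take $\phi(y)=e^y-1$, so that $A=-\Delta+1$. Let $\psi>0$ be the first Dirichlet eigenfunction and $w$ an eigenfunction orthogonal to it, with $\|\psi\|_s=\|w\|_s=1/4$. For $\tau:=-MA\psi$ we have $g=p=M\psi$ and $m=1-M\psi$. Fix $M>0$ so large that $Q(w)<0$.

Step 2: the sets. As $s>2$, there are functions $h_j\ge0$, $j\ge1$, with disjoint supports, such that $\|h_j\|_s=1$ and $\|h_j\|_2\le8^{-j}$. For $\theta\in\{0,1\}$, set
$$f_j:=h_j+2^{-j}w+\theta\,3^{-j}\psi,\qquad Lx:=\sum_jx_jf_j,$$
$$X:=\{x\in\ell^s;\ 0\le x_j\le1/j\text{ for all }j\},\qquad K_\theta:=L(X).$$
The mapping $L:\ell^s\to L^s$ differs from the isometry $x\mapsto\sum_j x_jh_j$ by at most $3/8$ in norm. It is therefore an isomorphism onto a closed subspace.

The set $X$ is bounded, closed and convex, and it is polyhedric. Indeed, let $d$ be tangent and $\lambda$ normal to $X$ at some point, with $\sum_j\lambda_jd_j=0$. Each term of this sum is nonpositive, hence zero. So the finite truncations of $d$ are feasible directions orthogonal to $\lambda$, and they converge to $d$. These properties pass to $K_\theta$ through $L$.

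Since $\langle g,f_j\rangle>0$ for all $j$ and $T_s=L(\ell^s_+)$, the point $0$ is stationary and $C_s=\{0\}$. Thus (SC$_s$) holds for both sets. Since $2^jf_j\to w$ in $L^2$ and $\langle g,w\rangle=0$, we have $w\in C_2$. Thus (PC$_2$) fails for both sets.

Step 3: $\theta=0$. The controls $u_j:=f_j/j$ belong to $K_0$ and tend to $0$ in $L^s$. By (2.4),
$$j^24^j\big(F(u_j)-F(0)\big)=j4^j\langle g,h_j\rangle+\tfrac12Q(2^jf_j)+o(1)\longrightarrow\tfrac12Q(w)<0.$$

Step 4: $\theta=1$. Now $\|f_j\|_2\le c\,2^{-j}$ and $3^{-j}\le c\langle g,f_j\rangle$. For $u=Lx\in K_1$, the Cauchy–Schwarz inequality gives
$$\|u\|_2^2\le c\Big(\sum_j(3/4)^jx_j\Big)\Big(\sum_j3^{-j}x_j\Big)\le c\,\|u\|_s\,\langle g,u\rangle.$$
By (2.4), $F(u)-F(0)\ge\langle g,u\rangle-c\|u\|_2^2\ge\|u\|_2^2$ when $\|u\|_s$ is small. ∎

The second example shows that (H) cannot be omitted in any dimension where it is not automatic.

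**Proposition 3.4** *Let $n\ge13$ and $n/2<s<\infty$. There exist $\phi$, $\tau\in L^2$ and a closed hyperplane $K$, polyhedric in $L^2$ and in $L^s$, such that $0$ is stationary and $Q(v)\ge N\|v\|_2^2$ on $L^2$, but $0$ is not a local solution.*

**Proof.** Take $\phi(y)=\max(y,0)^{2.1}$. Then $A=-\Delta$ and $m=1$, which gives the bound on $Q$. Let $\chi\in C_c^\infty(\Omega)$ be radial, nonnegative, and equal to $1$ near $0$. The function $p(\omega):=\chi(\omega)|\omega|^{-4.4}$ belongs to $H^2\cap H_0^1$, because $2\times6.4<n$. It is the adjoint state for $\tau:=\Delta p$, and $g=p$. Let $K:=\{u\in L^s;\ \langle p,u\rangle=0\}$. Stationarity and polyhedricity are clear, as $\mathcal R=K\subset g^\perp$.

Choose an odd function $\zeta\in C_c^\infty(\Omega)$ with $\zeta\ge2$ on some ball $U$. For small $t>0$, set $\zeta_t(\omega):=t^2\zeta(\omega/t)$ and $u_t:=-\Delta\zeta_t$. These controls are odd, uniformly bounded, and supported in $t\Omega$. Hence $u_t\in K$, $\|u_t\|_s\to0$ and $\|u_t\|_2^2\le ct^n$.

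The associated state satisfies $y_t=\zeta_t-G\phi(y_t)\le\zeta_t\le ct^2$. It follows that $0\le\phi(y_t)\le ct^{4.2}$, whence $y_t\ge\zeta_t-ct^{4.2}\ge t^2$ on $tU$. Also $p\ge t^{-4.4}$ on $tU$. By (2.2) and (2.3),
$$F(u_t)-F(0)=\tfrac N2\|u_t\|_2^2+\tfrac12\|y_t\|_2^2-\int_\Omega p\,\phi(y_t)\le ct^n-|U|\,t^{n-0.2},$$
which is negative for small $t$. ∎
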